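# A short proof of the multiplicity bound for the maximum eigenvalue in structural optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Let the maximum eigenvalue of a symmetric matrix of order $n$ be minimized over non-negative design variables subject to one linear equality constraint, the matrix being affine in the variables. Thore (2016) showed that this eigenvalue is multiple at every extreme point of the optimal solution set that has more than $n$ positive entries, and he bounded the multiplicity from below. His proof passes to a semi-definite program and invokes two results of Pataki on the faces of such programs. We prove the same bound in a few lines by counting the unknowns in one homogeneous linear system. The only other tools are the spectral theorem and the continuity of eigenvalues. We also reduce the differentiable non-linear case to the affine one without non-smooth analysis.

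**Keywords** Maximum eigenvalue · Multiplicity · Extreme point · Structural optimization

## 1 Introduction

Designing a structure against vibration, buckling or uncertain loads often amounts to making the largest eigenvalue of a symmetric matrix as small as possible. Optimization tends to drive several eigenvalues together (Haug and Choi 1982; Cox and Overton 1992; Seyranian et al. 1994), so the objective may fail to be differentiable at the very design one is looking for.

Pataki (1998) explained this coalescence for unconstrained problems. Thore (2016) treated problems with non-negative variables and a volume constraint. His main theorem concerns an affine matrix function of order $n$ and an extreme point of the optimal solution set. If this point has more than $n$ positive entries, the theorem gives a lower bound, at least two, on the multiplicity. The proof, which is the only one known to us, rewrites the problem as a semi-definite program (SDP) with one matrix block for each design variable and one slack block. It lifts the extreme point to the feasible set of the SDP by Pataki's Lemma 4.2, and then bounds the ranks of the blocks by Pataki's Theorem 2.2.

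This note proves the theorem directly. We move the design in such a way that the eigenspace of the maximum eigenvalue stays fixed, while the eigenvalue itself is free to change. Such directions are the solutions of a homogeneous linear system, and along each of them the eigenvalue is locally affine. At an extreme optimal point no non-zero direction of this kind can exist. The system therefore has no more unknowns than equations, and this inequality is the theorem.

The underlying ideas are classical. Perturbing in two opposite directions and counting equations is how one bounds the support of a vertex in linear programming. It is also the mechanism behind the rank bounds of Barvinok (1995) and Pataki (1998), and behind the description of extreme points of linear matrix inequalities by Ramana and Goldman (1995); see also Epperly et al. (2022, Sect. 2.1.1). Prescribing eigenvectors and counting the resulting linear conditions goes back at least to Friedland and Loewy (1976), who used it to find matrices with a multiple largest eigenvalue in a given subspace. Our contribution is to apply the count to the constrained eigenvalue problem itself, where none of the surrounding theory is needed.

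The proof is given under Theorem 1. Lemma 1 and Theorem 2 then recover Thore's non-linear result, which assumes extremality for the linearized problem.

## 2 Notation and basic facts

We write $\mathbb S^n$ for the real symmetric matrices of order $n$. This space has dimension $t(n)=n(n+1)/2$. The identity matrix of order $p$ is $I_p$, and $\mathbb N_0=\{0,1,2,\dots\}$.

A matrix $M\in\mathbb S^n$ has an orthonormal basis of eigenvectors, and its eigenvalues $\lambda_1(M)\ge\dots\ge\lambda_n(M)$ depend continuously on $M$ (Horn and Johnson 1985, Chap. 4). The dimension of the eigenspace of $\lambda_1(M)$ is denoted by $\operatorname{mult}(\lambda_1(M))$.

A point $x$ of a convex set is an *extreme point* if $d=0$ is the only vector for which both $x+d$ and $x-d$ belong to the set.

## 3 The affine case

Given $A_0,\dots,A_m\in\mathbb S^n$, $a\in\mathbb R^m$ and $b\in\mathbb R$, put

$$
A(x)=A_0+\sum_{i=1}^m x_iA_i,\qquad \mathcal X=\{x\in\mathbb R^m\mid x\ge0,\ a^{\mathsf T}x=b\},
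$$

and let $\mathcal O$ be the set of optimal solutions to

$$
\min_{x\in\mathcal X}\ \lambda_1(A(x)). \tag{1}
$$

Thore (2016) assumes that $\mathcal X$ is compact and contains a point $x>0$, in which case $\mathcal O$ has extreme points. The proof below does not use these assumptions.

### 3.1 A linear system and the main theorem

The second assertion of the next theorem is Theorem 1 of Thore (2016), where $s$ is written $\sum_i r(x_i^*)$.

**Theorem 1** *Let $x^*$ be an extreme point of $\mathcal O$ with exactly $s$ positive entries, and let $p=\operatorname{mult}(\lambda_1(A(x^*)))$. Then*

$$
s+t(n-p)\le t(n). \tag{2}
$$

*In particular, if $s>n$, then*

$$
p\ \ge\ n-\max\{w\in\mathbb N_0\mid t(w)\le t(n)-s,\ w\le n-2\}. \tag{3}
$$

*Proof* Let $\lambda^*=\lambda_1(A(x^*))$. Writing all matrices in an orthonormal eigenbasis of $A(x^*)$, we have

$$
A(x^*)=\begin{pmatrix}\lambda^*I_p&0\\0&C\end{pmatrix},\qquad \lambda_1(C)<\lambda^*.
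$$

(If $p=n$, omit the blocks $C$ and $D$ throughout.) Consider the homogeneous linear system

$$
a^{\mathsf T}d=0,\qquad \sum_{i=1}^m d_iA_i=\begin{pmatrix}\tau I_p&0\\0&D\end{pmatrix} \tag{4}
$$

for $d\in\mathbb R^m$, $\tau\in\mathbb R$ and $D\in\mathbb S^{n-p}$, where $d_i$ is fixed at zero whenever $x_i^*=0$. It has $s+1+t(n-p)$ unknowns and $1+t(n)$ equations. So (2) follows once we show that it has only the zero solution.

Let $(d,\tau,D)$ be a solution. For all sufficiently small $\varepsilon$ of either sign, we have $x^*+\varepsilon d\in\mathcal X$ and, by continuity, $\lambda_1(C+\varepsilon D)<\lambda^*+\varepsilon\tau$. Hence

$$
\lambda_1(A(x^*+\varepsilon d))
=\lambda_1\begin{pmatrix}(\lambda^*+\varepsilon\tau)I_p&0\\0&C+\varepsilon D\end{pmatrix}
=\lambda^*+\varepsilon\tau. \tag{5}
$$

Since $x^*$ is optimal, $\tau=0$. Thus $x^*\pm\varepsilon d\in\mathcal O$, and since $x^*$ is extreme, $d=0$. Now (4) gives $D=0$, which proves (2).

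If $s>n$, then (2) gives $t(n-p)\le t(n)-s<t(n)-n=t(n-1)$, so $n-p\le n-2$. Therefore $w=n-p$ belongs to the set in (3), and (3) follows. $\square$

The following remarks are not needed for the theorem. They record what else the same proof gives.

*Remark 1* If upper bounds $x_i\le u_i$ are added to $\mathcal X$, fix $d_i$ at zero also when $x_i^*=u_i$. Theorem 1 then holds with $s$ equal to the number of entries strictly between their bounds. Each further linear equality constraint, and each further linear inequality active at $x^*$, adds one equation to (4) and hence one to the right-hand side of (2). Thore (2016) obtains these variants by introducing slack variables.

*Remark 2* The convexity of $\lambda_1$ was not used, and the proof applies to any eigenvalue. Let $x^*$ be a local minimizer or maximizer of $\lambda_k(A(x))$ on $\mathcal X$. Suppose that it is not the midpoint of a non-trivial segment in $\mathcal X$ on which this function is constant. Then (2) holds with $p$ the dimension of the eigenspace of $\lambda^*=\lambda_k(A(x^*))$.

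Indeed, in the block form above $\lambda^*$ is not an eigenvalue of $C$. For small $\varepsilon$, the number of eigenvalues of $C+\varepsilon D$ above $\lambda^*+\varepsilon\tau$ is therefore constant. Hence $\lambda_k(A(x^*+\varepsilon d))=\lambda^*+\varepsilon\tau$, and $\tau=0$, $d=0$, $D=0$ follow as before.

*Remark 3* If $x^*\in\mathcal O$ is not assumed extreme, the proof still shows that $x^*\pm\varepsilon d\in\mathcal O$ for every solution of (4) and all small $\varepsilon$. Since $d$ determines $\tau$ and $D$, the solution space has dimension at most $\dim\mathcal O$. Thus every optimal solution satisfies $s+t(n-p)\le t(n)+\dim\mathcal O$. This corresponds to the version of Pataki's rank bound for faces of positive dimension.

## 4 The non-linear case

Now let $A:\mathbb R^m\to\mathbb S^n$ be possibly non-linear, and consider

$$
\min_{x\in\mathcal X}\ \lambda_1(A(x)). \tag{6}
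$$

If $A$ is differentiable at $x^*\in\mathcal X$, the linearized problem at $x^*$ is

$$
\min_{y\in\mathcal X}\ \lambda_1(\bar A(y)),\qquad
\bar A(y)=A(x^*)+\sum_{i=1}^m(y_i-x_i^*)\frac{\partial A}{\partial x_i}(x^*). \tag{7}
$$

Thore (2016) passes from (6) to (7) by comparing optimality conditions expressed through generalized gradients. The standard first-order argument for convex composite functions is enough.

**Lemma 1** *If $x^*$ is a local minimizer of (6) and $A$ is differentiable at $x^*$, then $x^*$ solves (7).*

*Proof* Put $\lambda^*=\lambda_1(A(x^*))$ and take $y\in\mathcal X$. For $0<\varepsilon<1$ the point $x_\varepsilon=x^*+\varepsilon(y-x^*)$ lies in $\mathcal X$, and

$$
A(x_\varepsilon)=(1-\varepsilon)A(x^*)+\varepsilon\bar A(y)+o(\varepsilon).
$$

Since $\lambda_1(M)=\max_{\|v\|=1}v^{\mathsf T}Mv$, for small $\varepsilon$ we get

$$
\lambda^*\le\lambda_1(A(x_\varepsilon))\le(1-\varepsilon)\lambda^*+\varepsilon\lambda_1(\bar A(y))+o(\varepsilon).
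$$

Subtract $\lambda^*$, divide by $\varepsilon$ and let $\varepsilon\downarrow0$. This gives $\lambda_1(\bar A(y))\ge\lambda^*=\lambda_1(\bar A(x^*))$. $\square$

**Theorem 2** *Let $x^*$ be as in Lemma 1, with exactly $s$ positive entries, and suppose that it is an extreme point of the optimal solution set of (7). Then $p=\operatorname{mult}(\lambda_1(A(x^*)))$ satisfies (2), and it satisfies (3) if $s>n$.*

*Proof* Apply Theorem 1 to the affine function $\bar A$, noting that $\bar A(x^*)=A(x^*)$. $\square$

## 5 Discussion

Unfolding Pataki's two results in this special case would lead to a count equivalent to ours. The simplification is that the steps leading up to that count can all be dropped. There is no SDP reformulation, no relation between multiplicity and the rank of a slack matrix, no lifting of extreme points and no description of faces of semi-definite cones. They are replaced by the identity (5), which is read off a block diagonal matrix. Remark 2 shows that the argument also works for non-convex problems, where the SDP reformulation is unavailable.

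The unknown $\tau$ is what gives the exact constant. One could regard $\mathcal O$ as the subset of $\mathcal X$ on which $\lambda^*I_n-A(x)$ is positive semi-definite, and count the equations in the criterion of Ramana and Goldman (1995). This amounts to (4) with $\tau=0$, and gives only $s+t(n-p)\le t(n)+1$. Leaving $\tau$ free supplies one more unknown, which offsets the volume constraint, and optimality then forces $\tau$ to vanish.

## 6 Future work

Two limitations pointed out by Thore (2016) remain.

(i) By (2), an optimal solution of (1) with more than $t(n)$ positive entries is never extreme. Remark 3 covers such solutions, but it is informative only when $\dim\mathcal O$ is small. Structural assumptions that control this dimension would be useful.

(ii) With upper bounds, Remark 1 counts only the variables strictly between their bounds. It therefore does not explain coalescence in designs where almost every variable is at a bound.
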